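\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\ad{{\rm ad}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{The exact price of intrinsic dimension in nearest neighbor search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Exact nearest neighbor search is known to be possible in time exponential in the intrinsic dimension $d_o$ of the data. We determine the exponent, for Euclidean data and queries drawn from a common distribution. A single randomized partition tree, of linear size, finds the nearest neighbor in time $2^{d_o + o(d_o)}$, up to logarithmic factors and the cost of reading a point. This holds both for doubling measures and for arbitrary distributions on sets of doubling dimension $d_o$, and it follows from a bound that applies to every point configuration. Under the orthogonal vectors conjecture, no data structure built in polynomial time has a smaller exponent. The same tight bound, per point, holds for computing all nearest neighbors.
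\end{abstract}

\section{Introduction}

Given $n$ points in $\R^d$, we would like to store them in a structure of size about $n$ that finds the exact nearest neighbor (NN) of a query much faster than a linear scan. For arbitrary data in high dimension this is believed to be impossible, and the best-studied remedy is to assume that the data have low {\it intrinsic dimension} $d_o$. There are two standard versions of this assumption. A set has {\it doubling dimension} $d_o$ if its intersection with any ball can be covered by $2^{d_o}$ balls of half the radius. A distribution is a {\it doubling measure} of dimension $d_o$ if doubling the radius of a ball multiplies its mass by at most $2^{d_o}$.

Many data structures have query times that depend only logarithmically on $n$ under one of these conditions; we quote their dependence on $d_o$. For doubling measures, the scheme of \citet{KR02} has query time $2^{3d_o}$ and size $2^{3d_o} n$. The cover tree \citep{BKL06} has linear size and a query bound of $2^{12 d_o}$; see \citet{EK23} for a corrected analysis with exponents of similar size.\footnote{We take the figures for \citet{KR02} from \citet{DS13}. That paper quotes the cover tree bound as $O(2^{d_o} \log n)$, but the original statement has the twelfth power of the expansion rate.} \citet{DS13} analyzed random projection trees and spill trees by means of a potential function, and obtained $O(d_o)^{d_o}$ for the latter. Prioritized DCI \citep{LM17} avoids an exponential factor but pays about $n^{1-1/d_o}$ instead. For $k$-d trees on uniform data, there are recent bounds of the form $2^{O(d)}$ \citep{BD26}.

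Doubling dimension is the more robust notion. It permits approximate search in time $2^{O(d_o)}$ \citep{KL04,HM06,IN07}. Exact search needs a further condition, the natural one being that queries come from the same distribution as the data. In this setting \citet{C99} obtained $2^{O(d_o)}$, and \citet{DS15} extended their tree analysis to cover it.

Now, every set of $n$ points has $2^{d_o} \leq n$. So the constant in the exponent decides which data sets a guarantee speaks to: a bound of $2^{12 d_o}$ improves upon linear scan only if $2^{d_o} < n^{1/12}$. This leaves two basic questions. How large can the intrinsic dimension be before exact search degenerates into scanning? And short of that point, what is the true cost of a query, and can it be attained in linear space?

We answer both. The cost is $2^{d_o}$, up to lower-order factors. A tree of linear size attains it, and under a standard hardness conjecture no polynomial amount of preprocessing can improve it. In particular, the rule of thumb that indexing pays off when $n \gg 2^{d_o}$ identifies exactly the right threshold.

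\subsection{A virtual spill tree with spherical cells}

In the {\it virtual spill tree} of \citet{DS13}, each data point is stored in one leaf, while a query that falls near a cell boundary is sent to both sides. We keep this plan and change the shape of the cells. A split projects the points to a moderate number of dimensions and carves the projected space into randomly placed balls. A data point goes to the first ball that contains it. A query goes to every ball whose center lies within a slightly larger radius. The balls shrink slowly from each level to the next, so that one tree serves all distance scales.

These ingredients are not new. The split is the locality-sensitive hash function of \citet{AI08}, and the idea of saving space by letting queries probe more widely than data was developed by \citet{P06}, \citet{K15}, and \citet{ALRW17}. But the usual analysis, which follows one query and counts the distant points that it meets, does not lead to our bound. In doubling dimension $d_o$, a query can have about $2^{2 d_o}$ points at $\sqrt{2}$ times its NN distance. At that distance ratio, the query exponents in near-linear space of \citet{ALRW17} and \citet{M24} are $3/4$ and $12/17$, which suggests a cost of more than $2^{1.4 d_o}$. Hashing with many tables does better, but it multiplies the space by a factor exponential in $d_o$.

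\subsection{Analysis of query time}

Pick any collection $X$ of $n+1$ points. Let the query be a random member of $X$, and let the data be the rest. This covers i.i.d.\ draws from any distribution, by conditioning on the unordered sample. Write $r_q$ for the distance from $q \in X$ to its nearest neighbor in the rest of $X$, and $\ad(T)$ for the root-mean-square distance between the points of a set $T$. We show that the query time is governed by the potential function
$$ \Lambda(X) \ = \ \max \left\{ |T|^{1/j} :\ T \subseteq X,\ j \in \{1, 2, \ldots\},\ \ad(T) < (1-\epsilon)\, 2^j \min_{q \in T} r_q \right\}, $$
where $\epsilon$ is a small parameter. It measures how many points can crowd together while each remains far from everything else. For every $X$, the query time is $\Lambda(X)$ up to lower-order factors (Theorem~\ref{thm:time}).

The idea is to count visitors per cell, instead of cells per query. Consider the queries whose NN distance is about 1, and some level of the tree. There are at most $n+1$ nonempty cells, so cells with at most $\Lambda$ visitors account for about $n \Lambda$ visits. This much is in the spirit of \citet{S77}, \citet{CK95}, and \citet{C99}. What is new is the treatment of the crowded cells. If each query has $K$ cells to visit, then two queries at distance $u$ share about
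$$ K^{1 - u^2/4} $$
of them. The visitors of a crowded cell are typically at distance at least 2 from one another, and this is precisely where the exponent stops being positive. So each such pair shares about one cell, however large $K$ may be. Only about $n\Lambda^2$ pairs matter, and a cell with $t > \Lambda$ visitors uses up $t^2 > \Lambda t$ of them. The crowded cells therefore also account for about $n \Lambda$ visits.

Let $\Delta$ be the ratio of the largest to the smallest nonzero interpoint distance. Bounding $\Lambda$ gives the following results.
\begin{itemize}
\item For any distribution on a set of doubling dimension $d_o$, one tree of size $O(n)$ returns the exact NN, with probability $0.99$, in time $2^{d_o + O(d_o^{4/5})}\, d \log \Delta$ (Theorem~\ref{thm:doubling-dim}). For doubling measures the time is $(2^{d_o} \log n)^{1+o(1)}\, d \log \Delta$ (Theorem~\ref{thm:doubling-measure}). With $O(\log n)$ trees, every query is answered correctly with high probability.
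\item All nearest neighbors in any $n$-point set of doubling dimension $d_o$ can be found in expected time $2^{d_o + o(d_o)}\, n d \log n \log \Delta$. No distributional assumption is involved here.
\item Under the orthogonal vectors conjecture, $2^{d_o}$ cannot be replaced by $2^{(1-\gamma) d_o}$ in either problem, for any $\gamma > 0$ (Theorems~\ref{thm:lower} and \ref{thm:lower-more}).
\end{itemize}
Our time bounds are averages over queries. For doubling dimension this is unavoidable: under the same conjecture, worst-case queries need nearly linear time even when $d_o < 3$. For doubling measures, where the earlier bounds hold for each individual query, the same tree achieves $2^{4d_o/3 + o(d_o)}$ in that sense (Theorem~\ref{thm:individual}). We have made no attempt to optimize the lower-order terms, which are large.

A few conventions. We assume that distinct points, including the query, are at distance between $1$ and a known $\Delta \geq 2$, as when coordinates are bounded integers. Repeated points are allowed and are counted with multiplicity. We use hash tables freely, and we treat Gaussian and uniform variables as exact.

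\section{A potential function for crowded cells}

The tree has one parameter $L$, which should be an upper bound on $\ln \Lambda$. We assume throughout that $L \geq L_o$, a sufficiently large absolute constant, and we set
$$ \epsilon = L^{-1/5}, \qquad p = \lceil L^{7/10} \rceil, \qquad m = \lceil 300 \sqrt{L} \rceil, \qquad \eta = 10 \sqrt{(\ln L)/p} \ \leq \ 1. $$
Our lower-order factors will have the form $e^{O(\epsilon L)} = e^{O(L^{4/5})}$. The constants in $O(\cdot)$ are absolute until Section~\ref{sec:lower}, and $B(x,r)$ denotes a closed ball.

\subsection{How a single split treats a pair of points}

A {\it split of radius $R$} consists of a $p \times d$ matrix $G$ with independent $N(0,1/p)$ entries, together with a sequence of $g$ independent, uniformly random translates of the grid $4R\, \Z^p$. The points of these grids are called {\it centers}. Here $g = \lceil L/v \rceil$, where $v$ is the volume of a $p$-dimensional ball of radius $R$ divided by $(4R)^p$. This ball contains a cube of side $2R/\sqrt{p}$, so $v \geq (2 \sqrt{p})^{-p}$ and $g = e^{O(\epsilon L)}$.

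To obtain the {\it label} $h(x)$ of a point $x \in \R^d$, find the first grid that has a center within distance $R$ of $Gx$, and take that center. If there is none, $h(x) = \bot$.

A query $q$ that is looking for points within distance $r \leq \sqrt{\epsilon} R$ uses the {\it list}
$$ V(q) \ = \ \{\mbox{centers $c$}:\ \|Gq - c\|^2 \leq R^2 + r^2 + \eta R r \}. $$
The radius here is less than $2R$, so each grid contributes at most one center, which can be found by rounding. Labels and lists can thus be computed in time $d\, e^{O(\epsilon L)}$.

The bounds below are expressed using the increasing function
$$ \phi(w) \ = \ \frac{1}{\epsilon} \ln (1 + \epsilon w), $$
which is close to $w$ unless $w$ is large.

\begin{lemma}
Pick any $q, x \in \R^d$ and a random split of radius $R$. Then
\begin{enumerate}
\item[(a)] $\pr(h(q) \neq h(x)) \leq 2p \|q-x\|/R$.
\end{enumerate}
Suppose also that $0 < r \leq \sqrt{\epsilon} R$, and write $u = \|q-x\|/r$, $\sigma = p r^2/(2R^2)$, and $\beta = p \eta r/(2R)$. Then
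\begin{enumerate}
\item[(b)] if $u \leq 1$, we have $\pr(h(x) \not\in V(q)) \leq 3/L^3$;
\item[(c)] $\E\, |V(q) \cap V(x)| \leq 2L \exp\left(\beta + \sigma (1 - \phi(u^2/4))\right)$;
\item[(d)] $\pr(h(x) \in V(q)) \leq \exp\left(\beta + \sigma (1/4 - \phi(3u^2/16))\right)$.
\end{enumerate}
\label{lemma:split}
\end{lemma}
\begin{proof}
Let $z = G(q-x)$, which is distributed as $N(0, (\|q-x\|^2/p) I_p)$. Notice that if a random grid is conditioned to have a center in a given ball of radius less than $2R$, that center is uniformly distributed in the ball.

For (a), condition on $G$ and suppose $\|z\| < R$. Look at the first grid with a center within distance $R + \|z\|$ of $Gx$. If there is none, both labels are $\bot$. If there is one, and its center is within $R - \|z\|$ of $Gx$, then that center is the label of both points. So the labels differ with probability at most
$$ 1 - \left( \frac{R - \|z\|}{R + \|z\|} \right)^p \ \leq \ \frac{2p\|z\|}{R}. $$
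This bound is trivially true if $\|z\| \geq R$, and $\E \|z\| \leq \|q-x\|$.

For (b), whatever $G$ is, we have $h(x) = \bot$ with probability $(1-v)^g \leq e^{-L}$. Given that this does not happen, $U = Gx - h(x)$ is uniform in $B(0,R)$ and independent of $G$, and
$$ \|Gq - h(x)\|^2 \ \leq \ R^2 + 2\, U \cdot z + \|z\|^2 .$$
Given $U$, the middle term is a centered Gaussian of variance at most $4R^2r^2/p$, so it exceeds $\eta Rr/2$ with probability at most $e^{-\eta^2 p/32}$. By the bound $\pr(\chi^2_p > (1+t)p) \leq e^{-pt^2/8}$ for $0 < t < 1$, the last term exceeds $r^2(1 + \eta/2) \leq r^2 + \eta Rr/2$ with probability at most $e^{-\eta^2 p/32}$. Each of the three probabilities is at most $1/L^3$.

The remaining parts rest on three facts. First, for $0 \leq \theta \leq 1$ and any $c, y, y'$,
$$ (1-\theta) \|c-y\|^2 + \theta \|c-y'\|^2 \ = \ \|c - (1-\theta) y - \theta y'\|^2 + \theta (1-\theta) \|y-y'\|^2 ,$$
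so $B(y,R_1) \cap B(y',R_2)$ lies in a ball of squared radius $(1-\theta) R_1^2 + \theta R_2^2 - \theta(1-\theta) \|y-y'\|^2$, and is empty if this is negative. Second, a ball in $\R^p$ of squared radius $R^2 + t$ has at most $\exp(pt/(2R^2))$ times the volume of $B(0,R)$. Third, for any $a > 0$, writing $s = r^2/R^2 \leq \epsilon$,
\begin{equation}
\E \exp\left( - \frac{a p \|z\|^2}{2R^2} \right) \ = \ (1 + a u^2 s)^{-\sigma/s} \ \leq \ \exp(-\sigma \phi(a u^2)),
\label{eq:mgf}
\end{equation}
because $\sigma/s = p/2$ and $\ln(1+ws)/s$ is nonincreasing in $s$.

For (c), the expected number of centers in any region is $gv \leq 2L$ times its volume relative to $B(0,R)$. Taking $\theta = 1/2$, the expected size of $V(q) \cap V(x)$ given $G$ is at most $2L \exp(\sigma + \beta - p\|z\|^2/(8R^2))$. Now use (\ref{eq:mgf}) with $a = 1/4$.

For (d), given $G$ and given $h(x) \neq \bot$, the label is uniform in $B(Gx,R)$. Taking $y = Gx$, $y' = Gq$, and $\theta = 1/4$, it belongs to $V(q)$ with probability at most $\exp((\sigma + \beta)/4 - 3p\|z\|^2/(32R^2))$. Now use (\ref{eq:mgf}) with $a = 3/16$.
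\end{proof}

\subsection{How many isolated points can be close together?}

Following \citet{DF08}, define the {\it average diameter} of a nonempty finite set $T$ by
$$ \ad(T)^2 \ = \ \frac{1}{|T|^2} \sum_{x,y \in T} \|x-y\|^2 \ = \ \min_{c \in \R^d} \frac{2}{|T|} \sum_{x \in T} \|x - c\|^2 .$$
The minimum is attained at the mean of $T$. In particular, a set that lies in a ball of radius $\rho$ has $\ad(T)^2 \leq 2 \rho^2$.

The potential $\Lambda = \Lambda(X)$ is the smallest number $\geq 1$ such that, for all nonempty $T \subseteq X$ and integers $j \geq 1$,
$$ \ad(T) \ < \ (1-\epsilon)\, 2^j \min_{q \in T} r_q \qquad \mbox{implies} \qquad |T| \leq \Lambda^j .$$
It never exceeds $|X|$. We will use it only through the following lemma, in which
$$ w_j \ = \ (1 - 4 \epsilon)\, 4^j/2 .$$

\begin{lemma}
Pick any $r > 0$ and let $Q = \{q \in X: r_q > r/(1+\epsilon)\}$. For two points $q,q'$, write $u(q,q') = \|q-q'\|/r$, and call the pair {\em far} if $u(q,q')^2 > 4(1-5\epsilon)$.
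\begin{enumerate}
\item[(a)] For any $j \geq 1$, any ball of squared radius $w_j r^2$ contains at most $\Lambda^j$ points of $Q$.
\item[(b)] If $T \subseteq Q$ and $|T| > \Lambda$, then the sum of $u(q,q')^2$ over ordered far pairs in $T$ is at least $4 \epsilon \Lambda |T|$.
\end{enumerate}
\label{lemma:crowd}
\end{lemma}
\begin{proof}
Since $((1-\epsilon)/(1+\epsilon))^2 \geq 1 - 4\epsilon$, any $T \subseteq Q$ with $\ad(T)^2 \leq 2 w_j r^2$ has at most $\Lambda^j$ points. This gives (a). In (b), it shows that $u(q,q')^2$ sums to more than $4(1-4\epsilon)|T|^2$ over all ordered pairs. The pairs that are not far contribute at most $4(1-5\epsilon) |T|^2$, which leaves at least $4 \epsilon |T|^2$.
\end{proof}

\section{The partition tree}

\subsection{Construction and search}

Let $R_i = 2L^3 \Delta\, e^{-i/m}$ for $i = 1, \ldots, \ell$, where $\ell = O(m \log (L\Delta))$ is the last index with $R_\ell \geq 1$. For each $i$, draw an independent split of radius $R_i$, with labels $h_i$ and lists $V_i$. The nodes at level $i$ of the tree are the distinct sequences $(h_1(x), \ldots, h_i(x))$ that occur among the data points $x$. The parent of a node is obtained by dropping its last label, and each point is stored in its leaf.

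We keep only the root, the leaves, and the nodes with several children. Each of these records its level, one data point beneath it, and a hash table of its children. Labels are not stored, since they can be recomputed from the recorded points. Beyond the data, the tree thus occupies $O(n)$ words, plus $d\, e^{O(\epsilon L)} \log \Delta$ for the splits. Inserting a point takes time $d\, e^{O(\epsilon L)} \log \Delta$, and the tree is built by $n$ insertions.

\begin{figure}
\begin{quote}
\begin{tt}
\begin{tabbing}
Function Search($q$) \\
\ \ \= If $q$ equals a data point (hash lookup): return it \\
    \> Follow the labels $h_1(q), h_2(q), \ldots$ down the tree, and record the path \\
    \> For $r = 1,\ 1+\epsilon,\ (1+\epsilon)^2, \ldots$ up to $2\Delta$: \\
    \> \ \ \= Start at the node of this path that follows the coarse levels, if any \\
    \>     \> At each active level $i$, move to all children with labels in $V_i(q)$ \\
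    \>     \> Scan all points beneath the nodes reached at the last active level \\
    \>     \> If the closest of these is within distance $r$ of $q$: return it
\end{tabbing}
\end{tt}
\end{quote}
\caption{Answering a query. If there are no coarse levels, a round starts at the root.}
\label{alg:search}
\end{figure}

A query is answered in {\it rounds} of increasing radius $r$ (Figure~\ref{alg:search}). In round $r$, level $i$ is
$$ \mbox{{\it coarse} if \ $R_i > L^3 r$,} \qquad \qquad \mbox{{\it active} if \ $r/\sqrt{\epsilon} \leq R_i \leq L^3 r$.} $$
We say that $q$ {\it reaches} a node at an active level if the node's labels equal $h_i(q)$ at the coarse levels and belong to $V_i(q)$ at the active ones. There are at least $m$ and at most $3m \ln L + 1$ active levels. We will use the bound $\sum_{i \geq 0} e^{-i/m} \leq 2m$ several times.

Call round $r$ {\it necessary} for $q$ if $r/(1+\epsilon) < r_q$, where $r_q$ is the distance from $q$ to the data. The last necessary round is the first one with $r \geq r_q$, and the search cannot stop before it. The search {\it succeeds} if it returns a nearest neighbor in that round, or by the initial lookup.

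\begin{thm}
For any data set and any query, the search succeeds with probability at least $1 - 1/L$.
\label{thm:success}
\end{thm}
\begin{proof}
Let $x$ be a nearest neighbor and $r$ the last necessary round. It is enough that $x$ be scanned in this round. By parts (a) and (b) of Lemma~\ref{lemma:split}, this fails with probability at most
$$ \sum_{\mbox{\scriptsize coarse $i$}} \frac{2pr}{R_i} + \frac{3 (3m \ln L + 1)}{L^3} \ \leq \ \frac{4pm + 9m \ln L + 3}{L^3} \ \leq \ \frac{1}{L}. $$
\end{proof}

\subsection{How many cells does a query visit?}

We start by multiplying out Lemma~\ref{lemma:split} over the levels. For a given round $r$, let $\tau_i$ be the sum of $p r^2/(2R_j^2)$ over active levels $j \leq i$. The quantity $K$ in the introduction is $e^{\tau_i}$.

\begin{lemma}
There is a number $F = e^{O(\epsilon L)}$ for which the following holds. Pick any round $r$, any active level $i$, and any points $q, x$, and let $u = \|q-x\|/r$.
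\begin{enumerate}
\item[(a)] The expected number of level-$i$ nodes reached by both $q$ and $x$ is at most $F \exp(\tau_i (1 - \phi(u^2/4)))$.
\item[(b)] If $x$ is stored in the tree, then $q$ reaches its level-$i$ node with probability at most $F \exp(\tau_i (1/4 - \phi(3u^2/16)))$.
\item[(c)] We always have $\tau_i = O(L)$, and at the last active level, $\tau_i \geq 20L$.
\end{enumerate}
\label{lemma:levels}
\end{lemma}
\begin{proof}
The number of nodes in (a) is at most the product of $|V_j(q) \cap V_j(x)|$ over active $j \leq i$. The event in (b) requires $h_j(x) \in V_j(q)$ for all such $j$. The splits are independent, so both bounds follow from Lemma~\ref{lemma:split} once we check that
$$ \sum_{\mbox{\scriptsize active $j$}} \left( \ln (2L) + \frac{p \eta r}{2R_j} \right) \ \leq \ (3m \ln L + 1) \ln (2L) + p \eta m \sqrt{\epsilon} \ = \ O(L^{3/4} \sqrt{\ln L}) \ = \ O(\epsilon L). $$
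Likewise $\tau_i \leq p \epsilon m = O(L)$. Finally, the last $m$ active levels have $R_j < e r/\sqrt{\epsilon}$, and so they contribute at least $m p \epsilon/(2e^2) \geq 20L$.
\end{proof}

\begin{thm}
Let $X$ be any collection of $n+1$ points with $\Lambda(X) \leq e^L$. Pick $q$ uniformly at random from $X$ and build the tree on the remaining points. The expected time that the search for $q$ takes, through the end of its necessary rounds, is at most
$$ \Lambda(X) \cdot e^{O(L^{4/5})} \cdot d \log \Delta .$$
\label{thm:time}
\end{thm}
\begin{proof}
The splits do not depend on the data. So we may fix one sequence of splits, build the tree on all of $X$, and bound the total work done by all $n+1$ queries, each ignoring itself. This can only increase the number of nodes reached and points scanned.

Recording a query's own path takes time $d\, e^{O(\epsilon L)} \log \Delta$. After that, each node reached and each point scanned costs $d\, e^{O(\epsilon L)}$. There are $O((\log \Delta)/\epsilon)$ rounds, each with $O(m \ln L)$ active levels.

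Fix a round $r$. The queries for which it is necessary form the set $Q$ of Lemma~\ref{lemma:crowd}. It suffices to show that these queries together make $(n+1) \Lambda\, e^{O(\epsilon L)}$ visits, in expectation, to the nodes of any one active level, and that they scan a similar number of points.

{\it Visits to nodes.} Fix an active level $i$ and let $\tau = \tau_i$. By Lemma~\ref{lemma:levels}(a) with $x = q$, each query reaches at most $F e^\tau$ nodes in expectation. So we are done if $e^\tau < 8 \Lambda$, and we assume from now on that $e^\tau \geq 8 \Lambda$.

For a node $\nu$ at this level, let $Q_\nu \subseteq Q$ be the queries that reach it. Call $\nu$ {\it crowded} if $|Q_\nu| > \Lambda$. The level has at most $n+1$ nodes, so those that are not crowded receive at most $(n+1) \Lambda$ visits. Applying Lemma~\ref{lemma:crowd}(b) to each crowded node and summing,
\begin{equation}
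\sum_{\mbox{\scriptsize crowded $\nu$}} |Q_\nu| \ \leq \ \frac{1}{4 \epsilon \Lambda} \sum_{q \in Q} \ \sum_{\substack{q' \in Q \\ (q,q') \ {\rm far}}} u(q,q')^2 \, M(q,q'),
\label{eq:pairs}
\end{equation}
where $M(q,q')$ is the number of nodes at this level that are reached by both.

Fix $q$, and group its far partners by distance. Group 1 has $4(1-5\epsilon) < u^2 \leq w_2$, and group $j \geq 2$ has $w_j < u^2 \leq w_{j+1}$. By Lemma~\ref{lemma:crowd}(a), group $j$ has at most $\Lambda^{j+1}$ members, each with $u^2 \leq 2 \cdot 4^j$. By Lemma~\ref{lemma:phi}(a,b) in the appendix, each of them also has $\phi(u^2/4) \geq j - 10 \epsilon$. Thus Lemma~\ref{lemma:levels}(a) gives
$$ \E\, M(q,q') \ \leq \ F e^{10 \epsilon \tau} e^{-(j-1) \tau} \ \leq \ F e^{10 \epsilon \tau} (8 \Lambda)^{1-j}, $$
and the inner sum of (\ref{eq:pairs}) has expectation at most
$$ F e^{10 \epsilon \tau} \sum_{j \geq 1} \Lambda^{j+1} \cdot 2 \cdot 4^j \cdot (8\Lambda)^{1-j} \ = \ 16\, F e^{10 \epsilon \tau} \Lambda^2 .$$
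The crowded nodes therefore receive at most $(4/\epsilon) F e^{10 \epsilon \tau} \Lambda |Q|$ visits in expectation. This is of the required form because $\tau = O(L)$.

{\it Points scanned.} Now let $\tau \geq 20L$ be the value at the last active level, and fix any $x \in X$. At most $\Lambda$ queries in $Q$ have $u(q,x)^2 \leq w_1$. For $j \geq 1$, at most $\Lambda^{j+1}$ have $w_j < u(q,x)^2 \leq w_{j+1}$. By Lemmas~\ref{lemma:levels}(b) and \ref{lemma:phi}(c), each of these scans $x$ with probability at most $F e^{-j\tau/10} \leq F e^{-2jL}$. Since $\Lambda \leq e^L$, the expected number of queries in $Q$ that scan $x$ is at most
$$ \Lambda + F \sum_{j \geq 1} \Lambda^{j+1} e^{-2jL} \ \leq \ (1 + F) \Lambda .$$
Summing over $x$ completes the proof.
\end{proof}

By Theorem~\ref{thm:success} and Markov's inequality, with probability at least $1 - 2/L \geq 0.99$ over the query and the tree, the search returns the right answer within $L$ times the bound of Theorem~\ref{thm:time}. The extra factor is absorbed into $e^{O(L^{4/5})}$.

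It is not essential to know $\Lambda$ in advance. The choice $L = \max(L_o, \ln (n+1))$ is always valid, and gives query time $\Lambda(X)\, n^{o(1)} d \log \Delta$ for every $X$.

\subsection{Extension to forests, all nearest neighbors, and $k$ nearest neighbors}
\label{sec:extensions}

Several independent trees can be searched in step, by running each round in all of them and pooling the points scanned.

\begin{cor}
With $\lceil 3 \log_2 (n+1) \rceil$ trees, any given query fails with probability at most $(n+1)^{-3}$. In the setting of Theorem~\ref{thm:time}, the expected time of the entire search is $O(\log n)$ times the bound stated there. The nearest neighbors of all points of $X$ can be found, with probability at least $1 - (n+1)^{-2}$, in expected time $O(n \log n)$ times that bound.
\label{cor:forest}
\end{cor}
\begin{proof}
The search fails only if every tree misses the nearest neighbor in the last necessary round. A round never costs more than $n d\, e^{O(\epsilon L)}$ per tree, so the rounds that follow a failure add a negligible amount to the expectation. For the last statement, build the trees on $X$ and let each query ignore itself, as in the proof of Theorem~\ref{thm:time}.
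\end{proof}

To find the $k$ nearest neighbors, stop when $k$ points within distance $r$ have been scanned in a round, or when the initial lookup finds $k$ copies of $q$. Redefine $r_q$ to be the distance to the $k$th nearest neighbor, and let $\Lambda_k$ be the resulting potential. Lemma~\ref{lemma:crowd} and Theorem~\ref{thm:time} then hold, with the same proofs, for $\Lambda_k$. By a union bound over the neighbors, $t$ trees fail with probability at most $k/L^t$.

\section{Bounding $\Lambda$}

Suppose $T \subseteq X$ satisfies the inequality in the definition of $\Lambda_k$, for some $j$. Because that inequality is strict, there is an $r > 0$ such that
\begin{equation}
\ad(T) \leq (1-\epsilon)\, 2^j r \qquad \mbox{and} \qquad |X \cap B(q,r)| \leq k \ \mbox{ for all $q \in T$.}
\tag{*}
\end{equation}
So in each case our task is to bound the size of a set that satisfies (*).

\subsection{Sets of bounded doubling dimension}

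We use the definition of \citet{DF08}: a set $\X \subseteq \R^d$ has doubling dimension at most $d_o$ if, for every Euclidean ball $B$, the set $\X \cap B$ can be covered by at most $2^{d_o}$ balls of half the radius. This property passes to subsets, and hence to any sample from a distribution on $\X$.

\begin{thm}
If $X$ has doubling dimension at most $d_o$, then $\Lambda_k(X) \leq k\, 2^{d_o}/\epsilon^2$. Consequently, for $k=1$ and $L = \max(L_o, d_o)$, the bound of Theorem~\ref{thm:time} is
$$ O\left( 2^{d_o + O(d_o^{4/5})}\, d \log \Delta \right) .$$
\label{thm:doubling-dim}
\end{thm}
\begin{proof}
Let $T$ satisfy (*). The average squared distance from its points to their mean is at most $(1-\epsilon)^2 4^j r^2/2$. By Markov's inequality, at least $\epsilon |T|$ of them lie in a ball of squared radius $(1-\epsilon) 4^j r^2/2$. Halving $j$ times, we cover these by at most $2^{j d_o}$ balls of squared radius $(1-\epsilon) r^2/2$.

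Such a ball cannot hold many isolated points, by an argument that goes back to \citet{R55}. If it contains a nonempty $T' \subseteq T$, then
$$ \left(1 - \frac{k}{|T'|} \right) r^2 \ \leq \ \ad(T')^2 \ \leq \ (1-\epsilon) r^2, $$
and so $|T'| \leq k/\epsilon$. Hence $|T| \leq k\, 2^{j d_o}/\epsilon^2$, which gives the bound on $\Lambda_k$. For the stated choice of $L$, we have $\ln \Lambda \leq L \ln 2 + (2/5) \ln L \leq L$, as required.
\end{proof}

The metric space literature instead asks that all balls be centered at points of $X$. The conclusion for $k=1$ is the same. Under (*), some $q \in T$ has average squared distance at most $(1-\epsilon)^2 4^j r^2$ to the points of $T$, and so
\begin{equation}
|T| \ \leq \ \frac{1}{\epsilon}\, |T \cap B(q, 2^j r)| .
\label{eq:centered}
\end{equation}
Cover $X \cap B(q, 2^j r)$ by $2^{jd_o}$ balls of radius $r$ centered in $X$. A point of $T$ can only be covered by a ball centered at itself, and thus $\Lambda \leq 2^{d_o}/\epsilon$.

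\subsection{Doubling measures}

A distribution $\mu$ with support $\X$ is a doubling measure of dimension $d_o$ if $\mu(B(x,2r)) \leq 2^{d_o} \mu(B(x,r))$ for all $x \in \X$ and $r > 0$. We assume $d_o \geq 1$. The following counting argument is adapted from \citet{DS13}.

\begin{lemma}
Pick any $q \in \X$ and $t \geq 2k$, and let $S$ consist of $n$ independent draws from $\mu$. With probability at least $1 - 2e^{-t/8}$, for every $r$ with $|S \cap B(q,r)| < k$ and every $j \geq 1$,
$$ |S \cap B(q, 2^j r)| \ \leq \ 2t \cdot 2^{j d_o} .$$
\label{lemma:growth}
\end{lemma}
\begin{proof}
We may assume $t < n$. Let $\rho$ be the smallest radius with $\mu(B(q,\rho)) \geq t/n$. By a Chernoff bound, this ball receives at least $t/2 \geq k$ points with probability at least $1 - e^{-t/8}$, and then every $r$ in the statement is less than $\rho$. The open ball of radius $2^j \rho$ around $q$ has mass at most $2^{jd_o} t/n$. It receives more than $2t \cdot 2^{j d_o}$ points with probability at most $\exp(-2^{jd_o} t/3) \leq e^{-2jt/3}$, and these probabilities sum to at most $e^{-t/8}$.
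\end{proof}

\begin{thm}
Let $X$ consist of $n+1$ independent draws from a doubling measure of dimension $d_o$. Pick any $0 < \delta < 1$ and set $t = \max(2k, 8 \ln (2(n+1)/\delta))$. With probability at least $1 - \delta$,
$$ \Lambda_k(X) \ \leq \ 3t \cdot 2^{d_o}/\epsilon .$$
In that case, for $L = \max(L_o, d_o + 2 \ln 3t)$, the bound of Theorem~\ref{thm:time} is $(2^{d_o} t)^{1+o(1)}\, d \log \Delta$.
\label{thm:doubling-measure}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemma:growth} to each point of $X$, with $S$ the other $n$ points, and take a union bound. If $T$ satisfies (*), then (\ref{eq:centered}) gives $|T| \leq (2t \cdot 2^{jd_o} + 1)/\epsilon \leq 3t \cdot 2^{jd_o}/\epsilon$. For the stated $L$, we get $\ln \Lambda_k \leq L \ln 2 + (1/5) \ln L \leq L$.
\end{proof}

Lemma~\ref{lemma:growth} also says that any fixed $q \in \X$ meets the condition of the next theorem, with probability $1-\delta$, for $C = O(2^{d_o} \ln (2/\delta))$. The proof is the usual one from hashing, and it shows what is lost by looking at one query at a time.

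\begin{thm}
Suppose a data set $S$ and a query $q$ satisfy $|S \cap B(q, 2^j r)| \leq C^j$ for all $r < r_q$ and $j \geq 1$, where $1 \leq C \leq e^L$. Then the expected search time, through the end of the necessary rounds, is at most $C^{4/3} e^{O(L^{4/5})} d \log \Delta$.
\label{thm:individual}
\end{thm}
\begin{proof}
Fix a necessary round $r$ and an active level $i$, and let $\tau = \tau_i$. If $e^\tau < (2C)^{4/3}$, then $q$ reaches at most $F (2C)^{4/3}$ nodes in expectation. Otherwise, notice that at most $C^j$ data points $x$ have $u(q,x)^2 \leq 2w_j$. By Lemmas~\ref{lemma:levels}(b) and \ref{lemma:phi}(d), the expected number of points beneath the nodes reached is at most
$$ C + F e^{4 \epsilon \tau} \sum_{j \geq 1} C^{j+1} (2C)^{-(4/3)(j - 1/2)} \ \leq \ C + 2 F e^{4 \epsilon \tau} C^{4/3} .$$
This also bounds the number of nodes reached. The last active level falls into this second case.
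\end{proof}

\section{Can any data structure do better?}
\label{sec:lower}

In the {\it orthogonal vectors} problem, we are given sets $A, B \subseteq \{0,1\}^D$ of $N$ vectors each, and must decide whether $a \cdot b = 0$ for some $a \in A$ and $b \in B$. The orthogonal vectors conjecture states that no bounded-error randomized algorithm on the word RAM does this in time $N^{2-\gamma}\, {\rm poly}(D)$, for any $\gamma > 0$. It follows from the randomized strong exponential time hypothesis \citep{W05}.

The conjecture is known to rule out fast NN search for arbitrary data; see the survey of \citet{B21}. We borrow two devices from that argument. One is to cut $B$ into small blocks, so that preprocessing is cheap. The other is to encode vectors coordinatewise as $\hat{a} = 1 + 2a$ and $\check{b} = 2 - 2b$, so that
$$ \|\hat{a} - \check{b}\|^2 \ = \ D + 8\, a \cdot b .$$
We must also make the queries come from the data distribution, and keep $2^{d_o}$ within a constant factor of the block size.

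\subsection{A hard distribution}

Fix $A = \{a_1, \ldots, a_N\}$, a block $b_1, \ldots, b_M$ from $B$ with $M \geq 2$, and an integer $J \geq 1$. Pick $e_1, \ldots, e_M \in \{-1,1\}^{d'}$ with pairwise dot products at most $d'/4$. By Hoeffding's inequality, random vectors will do for $d' = O(\log M)$. Set
$$ H_1 = 10D, \qquad H_2 = 100 N H_1, \qquad H_3 = 10 d' H_2, \qquad \lambda = H_2 \sqrt{d'} .$$
For $1 \leq j \leq J$, $1 \leq s \leq M$, and $1 \leq i \leq N$, define integer points in dimension $d = d' + D + 2$:
$$ y_{j,s} = (jH_3,\ 0,\ 0,\ \check{b}_s), \qquad \qquad z_{j,s,i} = (jH_3,\ H_2 e_s,\ iH_1,\ \hat{a}_i) .$$
The points with a given $j$ form a {\it cluster}. It consists of $M$ {\it hub points} $y_{j,s}$ and $M$ {\it spokes} $\{z_{j,s,1}, \ldots, z_{j,s,N}\}$. The distribution $\mu$ gives mass $1/(2JM)$ to each hub point and to each spoke, and is uniform within spokes. The following facts are immediate from the choice of scales.
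\begin{enumerate}
\item[(i)] On a spoke, the points with indices $i$ and $i'$ are at distance between $1$ and $1.1$ times $|i-i'| H_1$. In particular, a spoke has diameter less than $\lambda/10$.
\item[(ii)] Every point of cluster $j$ is within $1.02 \lambda$ of $(jH_3, 0,0,0)$, and $H_3 \geq 10 \lambda$. Points of clusters $j \neq j'$ are at distance between $1$ and $1.1$ times $|j-j'| H_3$.
\item[(iii)] Within a cluster, points on different spokes are at squared distance at least $1.5 \lambda^2$, while
$$ \|z_{j,s,i} - y_{j,t}\|^2 \ = \ \lambda^2 + i^2 H_1^2 + D + 8\, a_i \cdot b_t \ \leq \ 1.01 \lambda^2 .$$
\end{enumerate}

\begin{lemma}
The support of $\mu$ has doubling dimension at most $\log_2 (6M)$, and $\mu$ is a doubling measure of dimension $\log_2 (6M)$.
\label{lemma:hard}
\end{lemma}
\begin{proof}
Consider a ball of radius $R$. If $R < H_3/2$, it meets at most one cluster. By (i), the indices at which it meets any one spoke lie in an interval of length $2R/H_1$. Cutting this interval into five equal parts gives five sets of diameter less than $R/2$. With one more ball per hub point, $6M$ balls of radius $R/2$ suffice. If $R \geq H_3/2$, cut the ball's range of first coordinates into four intervals of length $R/2$. By (ii), the support points in each part lie in a ball of radius $R/4 + 1.02 \lambda < R/2$.

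Next, pick a support point $x$ and a radius $r$. In any interval of integers, the number of elements within $2.2t$ of a given element is at most six times the number within $t$ of it. Therefore $\mu(B(x,2r)) \leq 6 \mu(B(x,r))$ in two cases: when $r \geq 3 \lambda$, by counting whole clusters using (ii); and when $x$ is on a spoke and $r < \lambda/10$, by counting points of that spoke using (i). In all other cases, $B(x,r)$ contains a hub point or an entire spoke, while $B(x,2r)$ meets just one cluster. The ratio of their masses is then at most $2M$.
\end{proof}

\subsection{The lower bounds}

\begin{thm}
Assume the orthogonal vectors conjecture. Fix constants $0 < \alpha \leq 1$, $0 < \gamma < 1$, and $c \geq 1$, and let $d_o = \log_2 (6 \lceil n^\alpha \rceil)$. There is no data structure for $n$ points in $\Z^d$ that
\begin{enumerate}
\item[(a)] is built in time $(n d \log \Delta)^c$,
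\item[(b)] answers each query correctly with probability at least $2/3$, and
\item[(c)] has expected query time at most $2^{(1-\gamma) d_o} (d \log (n \Delta))^c$ whenever data and query are drawn independently from a doubling measure of dimension $d_o$ whose support has doubling dimension at most $d_o$ and diameter at most $\Delta$.
\end{enumerate}
\label{thm:lower}
\end{thm}
\begin{proof}
Suppose there is one. Given an instance $A, B$, set $n = \lceil N^{1/(2c)} \rceil$, $M = \lceil n^\alpha \rceil$, and $J = \lceil n/M \rceil$, so that $n \leq JM \leq 2n$. Cover $B$ by $\lceil N/M \rceil$ blocks of size $M$. For each block, draw $n$ points from the corresponding $\mu$ and build the data structure. Then, for every $i$, query $z_{j,s,i}$ with $(j,s)$ chosen at random. Accept if some answer is a hub point whose vector is orthogonal to $a_i$.

This never accepts wrongly. Suppose that $a_i \cdot b_t = 0$ for a vector $b_t$ in some block, and fix the pair $(j,s)$ used for $a_i$ in that block. The hub point $y_{j,t}$ and the spoke $(j,s)$ each have mass between $1/(4n)$ and $1/(2n)$. So the sample contains the former and misses the latter with probability at least
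$$ n \cdot \frac{1}{4n} \left(1 - \frac{1}{n} \right)^{n-1} \ \geq \ \frac{1}{4e} .$$
In that event, (ii) and (iii) show that every nearest neighbor of $z_{j,s,i}$ reveals an orthogonal pair. Thus we accept with probability at least $1/(6e)$.

By Lemma~\ref{lemma:hard}, guarantee (c) applies, with $\Delta = {\rm poly}(N,D)$. The spokes carry half the mass of $\mu$, so the $N$ queries for a block take expected time at most $2N$ times the bound in (c). The total expected time is
$$ \lceil N/M \rceil \left( \sqrt{N} + N M^{1-\gamma} \right) {\rm poly}(D, \log N) \ \leq \ N^{2 - \alpha \gamma/(2c)}\, {\rm poly}(D, \log N). $$
Cutting off long runs and repeating a constant number of times contradicts the conjecture.
\end{proof}

The forest of Corollary~\ref{cor:forest} satisfies (a) and (b), and satisfies (c) with $1 + o(1)$ in place of $1 - \gamma$. So its exponent is optimal over the entire range $n^{\Omega(1)} \leq 2^{d_o} \leq n$. Notice that (b) is required of every query; we do not rule out methods that always err on a small fraction of them.

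We close with the corresponding bound for all nearest neighbors, and with the reason for averaging over queries.

\begin{thm}
Assume the orthogonal vectors conjecture, and fix $\alpha, \gamma, c$ as above.
\begin{enumerate}
\item[(a)] No bounded-error algorithm finds all nearest neighbors in time $n\, 2^{(1-\gamma) d_o} (d \log (n\Delta))^c$ for all sets of $n$ integer points with doubling dimension at most $d_o = \alpha \log_2 n + 4$.
\item[(b)] No data structure built in time $(nd \log \Delta)^c$ answers arbitrary queries, with bounded error, in time $n^{1-\gamma} (d \log (n\Delta))^c$ for all sets of $n$ integer points with doubling dimension at most $\log_2 5$.
\end{enumerate}
\label{thm:lower-more}
\end{thm}
\begin{proof}
Choose $n$, $M$, and $J$ as before.

For (a), cover both $A$ and $B$ by blocks of size $M$. Assign one pair of blocks to each of the $J$ clusters. The block of $B$ supplies the hub points, and the $s$th vector $a$ in the block of $A$ replaces spoke $s$ by the single point $(jH_3, H_2 e_s, 0, \hat{a})$. The nearest neighbor of this point is a hub point that minimizes $a \cdot b$. The set has $2JM \geq n$ points, and doubling dimension at most $\log_2 (6M)$, by the proof of Lemma~\ref{lemma:hard}. All pairs of blocks are handled by $O(N^2/(M^2 J))$ such sets, in total time $N^2 M^{-\gamma}\, {\rm poly}(D, \log N)$.

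For (b), cover $B$ by blocks $b_1, \ldots, b_n$ and let $H = 20 n^2 D$. Use data points $x_s = (Hs, s^2, n^2 \check{b}_s)$, and for each $a \in A$ the query $q = (0, H^2/2, n^2 \hat{a})$. Then $\|x_s - x_{s'}\|$ is between $1$ and $1.1$ times $|s-s'| H$, so five balls of half the radius always suffice, just as for a spoke. Moreover,
$$ \|q - x_s\|^2 \ = \ H^4/4 + s^4 + n^4 (D + 8\, a \cdot b_s), $$
so the nearest neighbor minimizes $a \cdot b_s$. The total time is $N^2 n^{-\gamma}\, {\rm poly}(D, \log N)$.

In both cases every reported pair can be checked, so only the one call that contains an orthogonal pair needs to be answered correctly.
\end{proof}

\appendix

\section{Technical lemma}

\begin{lemma}
Let $\phi(w) = (1/\epsilon) \ln (1 + \epsilon w)$ and $w_j = (1-4\epsilon) 4^j/2$. For all sufficiently small $\epsilon > 0$:
\begin{enumerate}
\item[(a)] $\phi(1-5\epsilon) \geq 1 - 6 \epsilon$.
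\item[(b)] $\phi(w_j/4) \geq j - 10 \epsilon$ for all $j \geq 2$.
\item[(c)] $\phi(3w_j/16) \geq 1/4 + j/10$ for all $j \geq 1$.
\item[(d)] $\phi(3w_j/8) \geq j - 1/4 - 4 \epsilon$ for all $j \geq 1$.
\end{enumerate}
\label{lemma:phi}
\end{lemma}
\begin{proof}
For $w \geq 0$ we have $w - \epsilon w^2/2 \leq \phi(w) \leq w$. This gives (a). It also gives the first case of each of (b), (c), and (d), in which the argument of $\phi$ is $(1-4\epsilon)$ times $2$, $3/8$, and $3/4$, respectively.

For any $a > 0$, the function $j \mapsto \phi(a 4^j)$ is convex, so its increments are nondecreasing. As $\epsilon \rightarrow 0$, the first increments of the three left-hand sides tend to $6$, $9/8$, and $9/4$. For small enough $\epsilon$, all increments are therefore at least 1, and the remaining cases follow by induction on $j$.
\end{proof}

\end{document}
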